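# An Elementary Proof of the Exactness of Worst-Case CVaR Approximations under Second-Order Moment Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zymler, Kuhn and Rustem proved that a distributionally robust chance constraint is equivalent to a Worst-Case Conditional Value-at-Risk (CVaR) constraint if the constraint function is concave or quadratic in the uncertain parameters and if only the mean and covariance of these parameters are prescribed. Their proof combines duality for moment problems, a minimax theorem, the nonlinear Farkas Lemma and the $\mathcal S$-lemma. We give a short proof that uses none of these results. From a distribution that violates the CVaR constraint, we construct one with the same first two moments that violates the chance constraint. The construction rests on Jensen's inequality and on the two roots of a scalar quadratic equation. One separating hyperplane then shows that the optimally scaled CVaR approximation is also exact for joint chance constraints with concave or quadratic constraint functions, provided that the covariance matrix is positive definite and no constraint function has supremum zero.

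## 1 Introduction

Let $\tilde{\boldsymbol\xi}$ be a random vector in $\mathbb R^k$ of which only the mean and the covariance matrix are known, and let $\mathcal P$ be the set of all distributions on $\mathbb R^k$ that match these data. Given a loss function $L:\mathbb R^k\to\mathbb R$ and a tolerance $\epsilon\in(0,1)$, we study the *distributionally robust chance constraint*

$$\inf_{\mathbb P\in\mathcal P}\mathbb P\big(L(\tilde{\boldsymbol\xi})\le 0\big)\ge 1-\epsilon. \tag{1}$$

In applications $L$ also depends on a decision, and (1) is awkward to optimize over. It is therefore often replaced by the *Worst-Case CVaR constraint*

$$\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\epsilon\big(L(\tilde{\boldsymbol\xi})\big)\le 0, \tag{2}$$

where, following Rockafellar and Uryasev [9],

$$\mathbb P\text{-CVaR}_\epsilon\big(L(\tilde{\boldsymbol\xi})\big)=\inf_{\beta\in\mathbb R}\Big\{\beta+\frac1\epsilon\,\mathbb E_{\mathbb P}\big((L(\tilde{\boldsymbol\xi})-\beta)^+\big)\Big\}. \tag{3}$$

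Constraint (2) is convex in $L$ and always implies (1). Zymler *et al.* [13, Theorem 2.2] discovered that the two constraints are equivalent when $L$ is concave or (possibly nonconcave) quadratic. For several affine inequalities that must hold jointly, they showed that the scaled CVaR approximation of Chen *et al.* [3] is essentially exact under optimal scaling [13, Theorem 3.6].

The proof of the equivalence in [13] compares two dual problems. Strong duality for moment problems [5] is applied once to a worst-case probability and once to a worst-case expectation. A minimax theorem [11] exchanges the supremum in (2) with the infimum in (3). The two duals are then matched by means of the Farkas Lemma for concave losses and the $\mathcal S$-lemma [8] for quadratic losses. This last step involves an exceptional threshold and several changes of variables.

Two lines of earlier work operate directly on distributions and are the closest to ours. The first replaces part of a distribution by its conditional mean. This idea underlies the results on worst-case distortion risk measures of Cai *et al.* [1] and of Pesenti *et al.* [7], who call it *concentration*; see also [2] for a recent use with a scalar concave loss. By Jensen's inequality, concentration cannot decrease the expectation of a concave loss, and our treatment of concave losses is an instance of it. It can, however, decrease the expectation of a nonconcave quadratic loss.

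The second line concerns Chebyshev bounds. Given moments that satisfy a quadratic inequality in expectation, Vandenberghe *et al.* [12] construct a distribution that satisfies it almost surely and has the same mean and no larger covariance. They factor the covariance matrix into rank-one terms and place two atoms on each resulting line along which the quadratic is strictly convex. Unused moments are assigned to the remaining probability mass. The quadratic case of Lemma 2.1 and the idea of Lemma 2.2 below are theirs. Our version draws the lines from the given distribution, which makes the factorization unnecessary. Related results on measures supported on quadratic sets are due to Fialkow and Nie [4].

Our observation is that these operations, when applied to a tail of probability slightly above $\epsilon$, lead straight from a violation of (2) to a violation of (1). Neither worst-case quantity has to be evaluated or dualized. The contributions of this paper are the following.

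(1) In Section 2 we prove [13, Theorem 2.2] at full strength by a single argument for both classes of losses. The proof is self-contained and uses no duality theorem, minimax theorem or theorem of the alternative. It also allows the covariance matrix to be singular.

(2) In Section 3 we derive [13, Theorem 3.6] from the same two lemmas and one separation in $\mathbb R^{m+1}$, where $m$ is the number of inequalities. Here the covariance matrix is positive definite, as in [13]. The argument covers any mix of concave and quadratic constraint functions whose suprema are nonzero.

The semidefinite reformulations in [13] serve to compute the Worst-Case CVaR. We neither use nor reprove them.

**Notation.** Bold letters denote vectors and matrices, and a tilde marks a random quantity. We write $x^+=\max\{x,0\}$, and $\mathbf X\preccurlyeq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite. All measures are nonnegative Borel measures, and inequalities between them hold on every Borel set. The covariance matrix of a distribution $\mathbb Q$ is $\operatorname{Cov}(\mathbb Q)$. Inside probabilities and expectations we often shorten $L(\tilde{\boldsymbol\xi})$ to $L$.

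## 2 Robust Individual Chance Constraints

We first recall why (2) implies (1). We then describe two operations on distributions and use them to prove the converse.

**Distributional Assumptions.** We fix $\boldsymbol\mu\in\mathbb R^k$ and a positive semidefinite matrix $\boldsymbol\Sigma$. The set $\mathcal P$ consists of all distributions on $\mathbb R^k$ with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$. A concave or quadratic function $L:\mathbb R^k\to\mathbb R$ is continuous and lies below some polynomial of degree at most two. Hence $L^+$ is integrable under every distribution with finite second moments.

### 2.1 Conservativeness of the CVaR Approximation

The following fact is well known.

**Proposition 2.1** *For every measurable loss function $L$, (2) implies (1).*

**Proof:** If (1) fails, then $\mathbb P(L>0)>\epsilon$ for some $\mathbb P\in\mathcal P$, and so $\mathbb P(L\ge\gamma)\ge\epsilon$ for some $\gamma>0$. For every $\beta$, the expression in braces in (3) is then at least $\beta+(\gamma-\beta)^+\ge\gamma$. Thus (2) fails. ∎

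### 2.2 Exactness of the CVaR Approximation

Let $\mathbb Q$ and $\mathbb Q'$ be distributions with finite second moments. We call $\mathbb Q'$ a *substitute* for $\mathbb Q$ if the two have the same mean and $\operatorname{Cov}(\mathbb Q')\preccurlyeq\operatorname{Cov}(\mathbb Q)$. The first lemma says that a loss achieved on average can be achieved almost surely by a substitute. The second says that any proper part of a distribution in $\mathcal P$ can be exchanged for a substitute.

**Lemma 2.1** *Let $L$ be concave or quadratic, and let $\mathbb Q$ be a distribution with finite second moments for which $c=\mathbb E_{\mathbb Q}(L)$ is finite. Then $\mathbb Q$ has a substitute $\mathbb Q'$ with $\mathbb Q'(L\ge c)=1$.*

**Proof:** After a translation we may assume that $\mathbb Q$ has mean $\mathbf 0$. If $L(\mathbf 0)\ge c$, we take the point mass at $\mathbf 0$. By Jensen's inequality, this covers every concave $L$.

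In the remaining case $L(\boldsymbol\xi)=L(\mathbf 0)+\boldsymbol b^{\mathsf T}\boldsymbol\xi+a(\boldsymbol\xi)$ for a quadratic form $a$, and

$$d:=c-L(\mathbf 0)=\mathbb E_{\mathbb Q}(a)>0,\qquad D:=\mathbb E_{\mathbb Q}(a^+)\ge d.$$

Draw a direction $\tilde{\boldsymbol z}$ from the distribution $D^{-1}a(\boldsymbol z)^+\,\mathbb Q(\mathrm d\boldsymbol z)$. The equation $L(t\tilde{\boldsymbol z})=c$ reads

$$a(\tilde{\boldsymbol z})\,t^2+(\boldsymbol b^{\mathsf T}\tilde{\boldsymbol z})\,t=d. \tag{4}$$

Since $a(\tilde{\boldsymbol z})>0$ and $d>0$, it has one negative and one positive root. Given $\tilde{\boldsymbol z}$, let $\tilde t$ take these two values with the unique probabilities for which $\mathbb E(\tilde t\mid\tilde{\boldsymbol z})=0$. Taking conditional expectations in (4) gives $\mathbb E(\tilde t^{\,2}\mid\tilde{\boldsymbol z})=d/a(\tilde{\boldsymbol z})$, and therefore

$$\mathbb E\big(\tilde t^{\,2}\,\tilde{\boldsymbol z}\tilde{\boldsymbol z}^{\mathsf T}\big)=\frac dD\int_{\{a>0\}}\boldsymbol z\boldsymbol z^{\mathsf T}\,\mathbb Q(\mathrm d\boldsymbol z)\preccurlyeq\operatorname{Cov}(\mathbb Q).$$

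In particular, $\tilde t\tilde{\boldsymbol z}$ is square integrable. It has mean $\mathbf 0$ and satisfies $L(\tilde t\tilde{\boldsymbol z})=c$, so its distribution is the required substitute. ∎

**Lemma 2.2** *Let $\mathbb Q$ be a distribution with $p\,\mathbb Q\le\mathbb P$ for some $\mathbb P\in\mathcal P$ and $p\in(0,1)$. If $\mathbb Q'$ is a substitute for $\mathbb Q$, then $p\,\mathbb Q'\le\mathbb P'$ for some $\mathbb P'\in\mathcal P$.*

**Proof:** Write $\mathbb P=p\,\mathbb Q+(1-p)\mathbb T$. Let $\mathbb T'$ be the (possibly degenerate) normal distribution with the same mean as $\mathbb T$ and with covariance matrix

$$\operatorname{Cov}(\mathbb T)+\frac p{1-p}\big(\operatorname{Cov}(\mathbb Q)-\operatorname{Cov}(\mathbb Q')\big).$$

Then $\mathbb P'=p\,\mathbb Q'+(1-p)\mathbb T'$ has the same first and second moments as $\mathbb P$. ∎

**Theorem 2.1 (Zymler, Kuhn and Rustem)** *If $L:\mathbb R^k\to\mathbb R$ is concave or (possibly nonconcave) quadratic, then*

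$$\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\epsilon\big(L(\tilde{\boldsymbol\xi})\big)\le 0\iff\inf_{\mathbb P\in\mathcal P}\mathbb P\big(L(\tilde{\boldsymbol\xi})\le 0\big)\ge 1-\epsilon.$$

**Proof:** By Proposition 2.1, it suffices to show that (1) fails whenever $v:=\mathbb P\text{-CVaR}_\epsilon(L)>0$ for some $\mathbb P\in\mathcal P$.

For $p\in(\epsilon,1)$, let $\beta_p$ be the smallest $(1-p)$-quantile of $L$ under $\mathbb P$, so that $\mathbb P(L>\beta_p)\le p\le\mathbb P(L\ge\beta_p)$. Let $\mathbb Q_p$ be the corresponding tail distribution, as in [10]. That is, $p\,\mathbb Q_p$ consists of the restriction of $\mathbb P$ to $\{L>\beta_p\}$ and the fraction of its restriction to $\{L=\beta_p\}$ that brings the total mass to $p$. Using (3) with $\beta=\beta_p$, we obtain

$$p\,\mathbb E_{\mathbb Q_p}(L)=p\beta_p+\mathbb E_{\mathbb P}\big((L-\beta_p)^+\big)\ge\epsilon v+(p-\epsilon)\beta_p.$$

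As $p$ decreases to $\epsilon$, the quantile $\beta_p$ does not decrease. We can therefore fix $p>\epsilon$ for which the right-hand side is positive. By Lemma 2.1, $\mathbb Q_p$ has a substitute $\mathbb Q'$ with $\mathbb Q'(L>0)=1$. By Lemma 2.2, there is $\mathbb P'\in\mathcal P$ with $\mathbb P'(L>0)\ge p>\epsilon$. Thus (1) fails. ∎

**Corollary 2.1** *If $L$ is concave or quadratic, then its Worst-Case CVaR equals its Worst-Case Value-at-Risk:*

$$\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\epsilon(L)=\inf\Big\{\gamma\in\mathbb R:\ \inf_{\mathbb P\in\mathcal P}\mathbb P(L\le\gamma)\ge1-\epsilon\Big\}.$$

**Proof:** Apply Theorem 2.1 to $L-\gamma$ for each $\gamma\in\mathbb R$, and note that subtracting $\gamma$ from the loss lowers (3) by $\gamma$. ∎

The next example shows Lemma 2.1 at work in a case where concentration at the mean fails.

**Example 2.1** *Let $L(\boldsymbol\xi)=\xi_1^2-\xi_2^2$, and let $\mathbb Q$ be uniform on the four points $(\pm2,0)$ and $(0,\pm1)$. The expected loss is $3/2$, whereas the loss at the mean is $0$. The construction discards the vertical directions and returns the uniform distribution on the two points $(\pm\sqrt{3/2},0)$. The loss is now $3/2$ with certainty, and the covariance matrix has dropped from $\operatorname{diag}(2,1/2)$ to $\operatorname{diag}(3/2,0)$.*

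**Remark 2.1** Lemma 2.1 has a second proof, in the spirit of Skorokhod embedding, that does not rely on the construction of [12]. Keep the notation of the first proof. Let $\tilde{\boldsymbol w}_s$ be a Brownian motion started at $\mathbf 0$ with covariance matrix $\operatorname{Cov}(\mathbb Q)$ per unit time, and let $\tilde\tau$ be the first time at which $L(\tilde{\boldsymbol w}_s)\ge c$. If $L(\mathbf 0)\ge c$, then $\tilde\tau=0$. Otherwise $L$ is quadratic, $L(\tilde{\boldsymbol w}_s)-sd$ is a martingale, and optional stopping gives

$$d\,\mathbb E(\min\{\tilde\tau,n\})=\mathbb E\big(L(\tilde{\boldsymbol w}_{\min\{\tilde\tau,n\}})\big)-L(\mathbf 0)\le d\qquad\forall n\in\mathbb N.$$

Hence $\mathbb E(\tilde\tau)\le1$. For an integrable stopping time, Wald's identities [6, §2.4] state that $\tilde{\boldsymbol w}_{\tilde\tau}$ has mean $\mathbf 0$ and covariance matrix $\mathbb E(\tilde\tau)\operatorname{Cov}(\mathbb Q)$. Its distribution is thus a substitute for $\mathbb Q$ supported on $\{L\ge c\}$.

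## 3 Robust Joint Chance Constraints

In this section we assume that $\boldsymbol\Sigma$ is positive definite. For loss functions $L_1,\dots,L_m$ we consider the joint chance constraint

$$\inf_{\mathbb P\in\mathcal P}\mathbb P\big(L_i(\tilde{\boldsymbol\xi})\le0\quad\forall i=1,\dots,m\big)\ge1-\epsilon. \tag{5}$$

### 3.1 The Scaled CVaR Approximation

For any scaling parameters $\alpha_1,\dots,\alpha_m>0$, constraint (5) is the individual chance constraint for the loss $\max_i\alpha_iL_i$. This observation of Chen *et al.* [3] leads to the approximation

$$\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\epsilon\Big(\max_{i=1,\dots,m}\alpha_iL_i(\tilde{\boldsymbol\xi})\Big)\le0. \tag{6}$$

By Proposition 2.1, (6) implies (5) for all measurable loss functions.

### 3.2 Exactness of the Scaled CVaR Approximation

For the converse we apply Lemma 2.1 to each loss function separately. The scaling parameters arise as the coefficients of a separating hyperplane.

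**Theorem 3.1** *Let $\boldsymbol\Sigma$ be positive definite. Suppose that each $L_i:\mathbb R^k\to\mathbb R$ is concave or quadratic and that $\sup_{\boldsymbol\xi}L_i(\boldsymbol\xi)\ne0$ for all $i$. Then (5) holds if and only if (6) holds for some $\boldsymbol\alpha>\mathbf 0$.*

**Proof:** Assume that (5) holds. Setting $\beta=-1$ in (3), we see that it suffices to find $\boldsymbol\alpha>\mathbf 0$ with

$$\mathbb E_{\mathbb P}\Big(\max_{i=1,\dots,m}(1+\alpha_iL_i)^+\Big)\le\epsilon\qquad\forall\mathbb P\in\mathcal P. \tag{7}$$

If $\sup L_i<0$, then $(1+\alpha_iL_i)^+$ vanishes identically for large $\alpha_i$. We discard all such indices, and we are done if none remain. We may thus assume that every $L_i$ takes a positive value.

Call a tuple of measures $(\nu_1,\dots,\nu_m)$ *admissible* if each $L_i$ is $\nu_i$-integrable and $\sum_i\nu_i\le\mathbb P$ for some $\mathbb P\in\mathcal P$. Since $\mathcal P$ is convex, so is the nonempty set

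$$\mathcal K=\Big\{\Big(\sum_{i=1}^m\nu_i(\mathbb R^k)-\epsilon,\ \int L_1\,\mathrm d\nu_1,\ \dots,\ \int L_m\,\mathrm d\nu_m\Big):(\nu_1,\dots,\nu_m)\text{ admissible}\Big\}.$$

We claim that $\mathcal K$ misses the open positive orthant of $\mathbb R^{m+1}$. Suppose that some admissible tuple gives a point with all coordinates positive. Its masses $p_i=\nu_i(\mathbb R^k)$ are positive, and after scaling the tuple down slightly we have $p=\sum_ip_i\in(\epsilon,1)$. By Lemma 2.1, each $\nu_i/p_i$ has a substitute $\mathbb Q_i'$ with $\mathbb Q_i'(L_i>0)=1$. First and second moments are linear in the distribution, so $\sum_ip_i\mathbb Q_i'/p$ is a substitute for $\sum_i\nu_i/p$. Lemma 2.2 now yields $\mathbb P'\in\mathcal P$ with $\mathbb P'(\max_iL_i>0)\ge p>\epsilon$. This contradicts (5) and proves the claim.

Two disjoint nonempty convex sets in $\mathbb R^{m+1}$ can be separated by a hyperplane. Hence there is a nonzero vector $(\alpha_0,\alpha_1,\dots,\alpha_m)\ge\mathbf 0$ whose inner product with every point of $\mathcal K$ is nonpositive, that is,

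$$\sum_{i=1}^m\int(\alpha_0+\alpha_iL_i)\,\mathrm d\nu_i\le\alpha_0\epsilon\qquad\text{for all admissible }(\nu_1,\dots,\nu_m). \tag{8}$$

To see that all coefficients are positive, we test (8) on tuples whose only nonzero entry $\nu_i$ is a restriction of the normal distribution in $\mathcal P$. If $\alpha_0=0$, then $\alpha_i>0$ for some $i$, and the restriction to the nonempty open set $\{L_i>0\}$ violates (8). We may therefore normalize $\alpha_0=1$. If now $\alpha_i=0$ for some $i$, then the restriction to a ball of probability greater than $\epsilon$ violates (8).

Finally, fix $\mathbb P\in\mathcal P$. Let $\nu_i$ be the restriction of $\mathbb P$ to the set on which $1+\alpha_iL_i>0$ and $i$ is the smallest index $j$ that maximizes $\alpha_jL_j$. On this set $L_i>-1/\alpha_i$, so the tuple is admissible. For this tuple, (8) is exactly (7). ∎

We now specialize to the setting of [13], where $L_i(\boldsymbol\xi)=y_i^0(\boldsymbol x)+\boldsymbol y_i(\boldsymbol x)^{\mathsf T}\boldsymbol\xi$ depends on a decision $\boldsymbol x\in\mathbb R^n$. Let $\mathcal X^{\rm JCC}$ be the set of decisions that satisfy (5). Let $\mathcal X_\circ^{\rm JCC}$ be the set of those that satisfy (5) with the strict inequalities $L_i(\tilde{\boldsymbol\xi})<0$.¹ Let $\mathcal Z^{\rm JCC}$ be the set of those that satisfy (6) for some $\boldsymbol\alpha>\mathbf 0$.

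**Corollary 3.1 (Zymler, Kuhn and Rustem)** *If $\boldsymbol\Sigma$ is positive definite, then $\mathcal X_\circ^{\rm JCC}\subseteq\mathcal Z^{\rm JCC}\subseteq\mathcal X^{\rm JCC}$.*

**Proof:** The second inclusion was noted in Section 3.1. If $\boldsymbol x\in\mathcal X_\circ^{\rm JCC}$, then (5) holds and no $L_i$ vanishes identically. An affine function has supremum zero only if it vanishes identically, so Theorem 3.1 gives $\boldsymbol x\in\mathcal Z^{\rm JCC}$. ∎

¹ In the August 2011 version of [13], the display defining this set has a supremum over $\mathcal P$ in place of the infimum. The accompanying proof uses the definition given here.

## References

[1] J. Cai, J. Y.-M. Li, and T. Mao. Distributionally robust optimization under distorted expectations. *Operations Research*, 2025. doi:10.1287/opre.2020.0685.

[2] J. Cai, T. Mao, and Z. Song. Conditional value-at-risk under reward-penalty mechanism with applications to robust portfolio management. arXiv:2610.09246, 2026.

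[3] W. Chen, M. Sim, J. Sun, and C.-P. Teo. From CVaR to uncertainty set: Implications in joint chance-constrained optimization. *Operations Research*, 58(2):470–485, 2010.

[4] L. Fialkow and J. Nie. Positivity of Riesz functionals and solutions of quadratic and quartic moment problems. *Journal of Functional Analysis*, 258(1):328–356, 2010.

[5] K. Isii. The extrema of probability determined by generalized moments (I): Bounded random variables. *Annals of the Institute of Statistical Mathematics*, 12(2):119–134, 1960.

[6] P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

[7] S. M. Pesenti, Q. Wang, and R. Wang. Optimizing distortion riskmetrics with distributional uncertainty. *Mathematical Programming*, 2024.

[8] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review*, 49(3):371–418, 2007.

[9] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

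[10] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26(7):1443–1471, 2002.

[11] A. Shapiro and A. J. Kleywegt. Minimax analysis of stochastic problems. *Optimization Methods and Software*, 17(3):523–542, 2002.

[12] L. Vandenberghe, S. Boyd, and K. Comanor. Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, 49(1):52–64, 2007.

[13] S. Zymler, D. Kuhn, and B. Rustem. Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137:167–198, 2013. Theorem numbers refer to the version of August 13, 2011.
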